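\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TE}{\mathrm{TE}}
\newcommand{\NDE}{\mathrm{NDE}}
\newcommand{\NIE}{\mathrm{NIE}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}

\title{\bf Causal Mediation Analysis for Panel Data under Unknown Interference: Minimax Rates for Total, Direct, and Indirect Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mediation in a panel of $N$ units and $T$ periods when treatments and mediators spill over through sparse networks that are completely unobserved. The model is linear, with link-specific coefficients, lagged effects, and two-way fixed effects in every equation. For bounded degree and $T\leqslant N$, the natural direct and indirect effects of treating all units have minimax error of order $T^{-1/2}+(\log N)/T$, capped at one. The total effect has minimax error of order $T^{-1/2}$, however large $N$ is, although period effects absorb all aggregate variation. For degree $s$ and $T^2\leqslant N$, its rate is $s/\sqrt{T\log(es)}$, again capped at one. The gap widens when links are strong. With $\log N$ periods, the total effect can be estimated to within a negative power of $N$, yet no test can distinguish complete mediation from no mediation. The rates are attained by polynomial-time estimators. We also give an experimental design under which the decomposition no longer requires $\log N$ periods.
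\end{abstract}

\section{Introduction}
A policy applied in one place often works through mediators in other places. Jobs created in one county raise wages in counties that compete for the same workers, and those wages raise incomes in still other counties. To learn what a nationwide policy would do, and how much of it would run through wages, one has to add up all such paths. The paths are rarely recorded. The available data are usually a panel with many units and comparatively few periods.

\citet{wx1} define history-specific direct and indirect effects for panels and estimate them with two-way fixed effects in the treatment, mediator, and outcome equations. They exclude interference and name spillovers of treatments and mediators as an open direction. Mediation with spillovers has been studied when the interacting groups \citep{vhjb} or the network \citep{wx2} are observed. The recent minimax theory of \citet{khs} for network experiments also takes the network as observed.

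Several lines of work allow an unobserved network, without a mediator. \citet{sah} estimate the effect of a unit's own treatment, which leaves out spillovers. \citet{yabc}, \citet{cey}, and \citet{sb} recover the effect of treating everyone from movements of aggregate outcomes, but an unrestricted period effect absorbs any common shift. This is the missing intercept problem of macroeconomics \citep{wolf}. \citet{lqt} use many separate groups. Closest to our setting, \citet{manresa} and \citet{prs} estimate the interaction matrix itself from a panel. Locating links among $N$ candidates takes a number of periods of order at least $\log N$. The question is whether causal effects need that many.

Three difficulties arise. First, once period effects are removed, the covariances between all outcomes and all treatments sum to zero, whatever the true effect is. Second, period effects in the treatment and mediator equations travel along the network. They reach the outcome with unknown unit-specific loadings, so demeaning does not remove them. Third, the indirect effect is a sum over paths of length two. It depends on whether the mediators that respond to treatment are the same ones that move outcomes.

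We make three contributions. First, we find the minimax rate for natural direct and indirect effects. With bounded degree, they can be estimated uniformly consistently if and only if $T/\log N\to\infty$. They can be estimated at rate $T^{-1/2}$ if and only if $T$ is at least of order $(\log N)^2$. The estimator is a debiased, sample-split plug-in estimator in the spirit of \citet{dml}. The lower bound shows that no method can remove its second-order remainder.

Second, we show that the total effect faces no such barrier, and we find its minimax rate in both $T$ and the degree $s$. The rate does not involve $N$. Removing period effects spreads the missing intercept over the roughly $N^2$ unlinked pairs of units, in pieces of order $1/N$. These pieces can be collected without knowing which pairs are unlinked.

Third, we locate the source of the gap. It is not caused by weak links. With strong links the error for the total effect falls exponentially in $T$, while complete mediation and no mediation remain indistinguishable for $\log N$ periods. The gap disappears if an experimenter can add periods in which all units, or none, are treated. To our knowledge, these are the first minimax results for mediation under unknown interference.

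We draw on several existing ideas. Our use of cross-sectional means follows \citet{pesaran}. Our score adapts the Fourier estimators of an unknown null location due to \citet{jc} and \citet{kg}. The factor $s/\sqrt{\log(es)}$ is the one that \citet{kg} obtain for $N^2$ independent Gaussian scores with $sN$ outliers. Here the $N^2$ scores are built from only $O(NT)$ observations with unknown distributions, so new arguments are needed on both sides. One lower bound uses moment matching as in \citet{cl}. The other rests on a new inequality for a three-list version of the broken sample problem of \citet{dg} and \citet{bh}.

Section \ref{sec:setup} sets out the model and the estimands. Section \ref{sec:est} constructs the estimators, Section \ref{sec:theory} states the main results, and Section \ref{sec:con} concludes. The appendices contain three lemmas and all proofs.

\section{Problem setup}\label{sec:setup}
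\subsection{Notation and framework}
Let $D_t,M_t,Y_t\in\mathbb R^N$ collect the treatments, mediators, and outcomes of all units in period $t\in\mathbb Z$. We observe periods $1,\ldots,T$. The potential mediators $M_t(\overline d_t)$ and potential outcomes $Y_t(\overline d_t,\overline m_t)$ are indexed by the histories of \emph{all} units through period $t$. The observed variables equal the potential ones at the realized histories.

We write $\one$ for the vector of ones, $P=I-\one\one'/N$, and $\tau(G)=\one'G\one/N$. The Euclidean and operator norms are $\|\cdot\|$. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. Integers $L,q\geqslant0$ and a number $R\geqslant4$ are fixed and known. Constants in $\lesssim$ and $\asymp$ depend only on them. Constants in $\lesssim_s$ and $\asymp_s$ may also depend on $s$.

\subsection{Causal estimands}
\begin{definition}[History-specific effects under interference]
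Let $\Psi_t(\overline d_t,\overline d_t^*)=N^{-1}\one'\E\,Y_t\{\overline d_t,\overline M_t(\overline d^*_t)\}$. The natural direct effect of $\overline d_t$ relative to $\overline d_t^*$ is $\Psi_t(\overline d_t,\overline d_t^*)-\Psi_t(\overline d_t^*,\overline d_t^*)$. The natural indirect effect is $\Psi_t(\overline d_t,\overline d_t)-\Psi_t(\overline d_t,\overline d_t^*)$. The total effect is their sum.
\end{definition}
We write $\NDE_l$, $\NIE_l$, and $\TE_l$ for these effects when every unit's treatment is raised by one in period $t-l$. In the model below, the effect of any change in history that is common to all units is a linear combination of them.

\subsection{Mediation model for the potential outcomes}
The model is
\begin{equation}\label{eq:model}
\begin{aligned}
D_t&=\alpha^D+\lambda_t^D\one+\varepsilon_t^D,\\
M_t(\overline d_t)&=\textstyle\sum_{l=0}^LA_ld_{t-l}+\alpha^M+\lambda_t^M\one+\varepsilon_t^M,\\
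Y_t(\overline d_t,\overline m_t)&=\textstyle\sum_{l=0}^L(C_ld_{t-l}+B_lm_{t-l})+\alpha^Y+\lambda_t^Y\one+\varepsilon_t^Y.
\end{aligned}
\end{equation}
The unit effects $\alpha$ and period effects $\lambda$ are arbitrary constants. The $N\times N$ matrices $A_l,B_l,C_l$ are unknown and are zero for $l>L$. Their diagonals hold own effects and their other entries hold spillovers. With $H_l=C_l+\sum_{j+k=l}B_jA_k$,
\[
\NDE_l=\tau(C_l),\qquad \NIE_l=\sum_{j+k=l}\tau(B_jA_k),\qquad \TE_l=\tau(H_l).
\]

\begin{assumption}[Innovations]\label{as:1}
The processes $(\varepsilon^D_{it},\varepsilon^M_{it},\varepsilon^Y_{it})_{t\in\mathbb Z}$ are independent across $i$. Each is stationary and $q$-dependent. Every innovation $\varepsilon$ satisfies $\E\varepsilon=0$, $\Var(\varepsilon)\geqslant1/R$, and $\E\exp(\varepsilon^2/R^2)\leqslant2$. Two distinct innovations of a unit are uncorrelated if their dates differ by at most $2L$.
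\end{assumption}

\begin{assumption}[Sparse interference]\label{as:2}
Every $A_l$, $B_l$, and $H_l$ has at most $s$ nonzero entries in each row and each column, and its rows have Euclidean norm at most one. The row sums of $B_l$ lie in $[-1,1]$.
\end{assumption}

Let $\cP(s)$ be the class of models that satisfy both assumptions. Only the bound $s\geqslant1$ is known. The positions, signs, and sizes of the links are unknown, and the innovation distributions may differ across units. The last part of Assumption \ref{as:1} rules out time-varying confounding. For $L=0$ it permits feedback from past shocks to treatment, such as $\varepsilon^D_{it}=\xi_{it}+\varepsilon^M_{i,t-1}+\varepsilon^Y_{i,t-1}$. By Cauchy--Schwarz, the matrices in Assumption \ref{as:2} have operator norm at most $\sqrt s$.

\subsection{Identification}
Let $W_t$ stack the $p=3L+3$ vectors $D_t,\ldots,D_{t-2L}$, $M_t,\ldots,M_{t-L}$, and $Y_t$. We label these subvectors $Dl$, $Mj$, and $Y$ according to their lag, and use the labels as superscripts for blocks of matrices. Let $e_t$ stack the corresponding innovations. Its covariance matrix $S$ is diagonal. If all fixed effects were zero, we would have $W_t=\Pi e_t$, where $\Pi$ is defined by $D_{t-l}=\varepsilon^D_{t-l}$ and
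\begin{equation}\label{eq:rf}
M_{t-j}=\sum_kA_k\varepsilon^D_{t-j-k}+\varepsilon^M_{t-j},\qquad
Y_t=\sum_lH_l\varepsilon^D_{t-l}+\sum_jB_j\varepsilon^M_{t-j}+\varepsilon_t^Y.
\end{equation}
Put $\Sigma=\Pi S\Pi'$. Fix a bounded smooth function $\phi$ on $\mathbb R$ with two bounded derivatives and $\phi(x)=1/x$ for $x\geqslant1/R$. Let $\phi[G]$ be the diagonal matrix with entries $\phi(G_{ii})$. For any $pN\times pN$ matrix $\Xi$, define
\begin{align*}
A_k(\Xi)&=\Xi^{M0,Dk}\phi[\Xi^{D0,D0}],\\
B_j(\Xi)&=\Big\{\Xi^{Y,Mj}-\sum_k\Xi^{Y,D(j+k)}A_k(\Xi)'\Big\}\,\phi\Big[\Xi^{M0,M0}-\sum_k\Xi^{M0,Dk}A_k(\Xi)'\Big],\\
\Phi_l(\Xi)&=\sum_{j+k=l}\tau\{B_j(\Xi)A_k(\Xi)\},
\end{align*}
where $j$ and $k$ range over $0,\ldots,L$.

\begin{proposition}[Identification]\label{pr:id}
In $\cP(s)$, $H_l=\Sigma^{Y,Dl}\phi[\Sigma^{D0,D0}]$ and $\NIE_l=\Phi_l(\Sigma)$. Each row of $\Sigma$ has at most $s_1=(ps)^2$ nonzero entries.
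\end{proposition}

It remains to estimate these functions of $\Sigma$ from few periods and in the presence of fixed effects.

\section{Estimation}\label{sec:est}
\subsection{Removing the fixed effects}
Call the multiples of $2L+q+1$ in $\{1,\ldots,T\}$ anchor dates. The vectors $W_t$ at anchor dates are observed and independent. Group them into $2n$ blocks of $p+2$ dates, with $n$ as large as possible. Then $n\asymp T$ whenever $n\geqslant1$. If $n=0$, all estimators are set to zero.

In block $r$, take a unit vector $w\in\mathbb R^{p+2}$ that is orthogonal to the constant and to the $p$ sequences of cross-sectional means of the subvectors of $W_t$. Any measurable choice based on that block will do. Set
\[
Z_r=\sum_{t\text{ in block }r}w_tW_t.
\]
This contrast removes the unit effects and the period effects, including those that have passed through the network. Lemma \ref{le:1} shows that $\E Z_rZ_r'$ differs from $\Sigma$ by a matrix whose Frobenius norm does not grow with $N$. It also gives a constant $\omega\geqslant1$, depending only on $L$ and $R$, with $\E Z_{ra}^4\leqslant\omega^2/4$ and $|\Sigma_{aa'}|\leqslant\omega/2$ for all coordinates $a,a'$.

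\subsection{Estimators of causal estimands}
Although the distortion of $\Sigma$ is small in Frobenius norm, it cancels the sum of the links exactly, because $\one'Z_r^Y=0$. We therefore pass each pair of coordinates through a nonlinear score. For $x\in\mathbb R^n$ and $\ii=\sqrt{-1}$, let
\begin{equation}\label{eq:psi}
\psi(x)=\frac1n\sum_{r=1}^nx_r-\frac{1}{\kappa n}\operatorname{Im}\prod_{r=1}^n(1+\ii\kappa x_r),\qquad \kappa=\frac{b}{\omega\sqrt n},\qquad b^2=\frac{\log(es)}4.
\end{equation}
To see what the score does, suppose that the $x_r$ are independent with a small mean $\mu$. Then $\E\psi(x)$ is roughly $\mu-\sin(\kappa n\mu)/(\kappa n)$. This is within $1/(\kappa n)$ of $\mu$, so links are counted at nearly their full size. It has no linear term at zero, so the distortions of the unlinked pairs are ignored.

\begin{algorithm}[Mediation analysis under unknown interference]\label{al}\
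\begin{enumerate}[leftmargin=0.7cm]
\item Compute $Z_1,\ldots,Z_{2n}$ and $\overline\Sigma=n^{-1}\sum_{r\leqslant n}Z_rZ_r'$.
\item Keep an entry of $\overline\Sigma$ if its absolute value is among the $s_1$ largest in both its row and its column, breaking ties by index. Set the other entries to zero and clip the kept ones to $[-\omega/2,\omega/2]$. Call the result $\widehat\Sigma$.
\item Using blocks $n+1,\ldots,2n$, compute
\begin{align*}
\widehat\TE_l&=\frac1N\sum_{i,j}\phi\big(\overline\Sigma^{D0,D0}_{jj}\big)\,\psi\big\{(Z^Y_{ri}Z^{Dl}_{rj})_{r>n}\big\},\\
\widehat\NIE_l&=\Phi_l(\widehat\Sigma)+\sum_{a,a'}\frac{\partial\Phi_l}{\partial\Xi_{aa'}}(\widehat\Sigma)\,\psi\big\{(Z_{ra}Z_{ra'}-\widehat\Sigma_{aa'})_{r>n}\big\}.
\end{align*}
\item Set $\widehat\NDE_l=\widehat\TE_l-\widehat\NIE_l$.
\end{enumerate}
\end{algorithm}

The estimator of the total effect does not use $\widehat\Sigma$, so it selects no links. It takes $O(N^2T)$ operations.

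\section{Asymptotic theory}\label{sec:theory}
For an estimand $\vartheta$ and a class $\cP$, define the minimax risk
\[
\cR(\vartheta;\cP)=\inf_{\widehat\vartheta}\sup_{\cP}\E\min\{1,|\widehat\vartheta-\vartheta|\},
\]
where the infimum is over all estimators. Throughout, $N$ exceeds an absolute constant and $0\leqslant l\leqslant L$. The upper bounds also hold for $L<l\leqslant2L$.

\begin{theorem}[Total effect]\label{th:1}
If $T^2\leqslant N$, then for every $s\geqslant1$,
\[
\cR\{\TE_l;\cP(s)\}\asymp\min\bigg\{1,\frac{s}{\sqrt{T\log(es)}}\bigg\}.
\]
Algorithm \ref{al} attains this rate.
\end{theorem}

In this range the total effect can be estimated uniformly consistently if and only if $s^2=o(T\log T)$. With bounded degree it is enough that $T\to\infty$, however slowly relative to $N$. The next theorem, our main result, shows that the decomposition behaves differently.

\begin{theorem}[Natural direct and indirect effects]\label{th:2}
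If $T\leqslant N$, then for $\vartheta\in\{\NDE_l,\NIE_l\}$ and every $s\geqslant1$,
\[
\cR\{\vartheta;\cP(s)\}\asymp_s\min\bigg\{1,\frac1{\sqrt T}+\frac{\log N}{T}\bigg\}.
\]
Algorithm \ref{al} attains this rate.
\end{theorem}

The second term is the product of two links of size $\sqrt{(\log N)/T}$, one entering a mediator and one leaving it. The data reveal how many links of each kind there are, but not whether they meet. This part of the lower bound uses Gaussian innovations, a randomized treatment, one link per row and column, and no fixed effects. It therefore applies to any larger model, including nonparametric ones.

To examine strong links, let $\cP(s,\delta)$ consist of the models in $\cP(s)$ in which $\Var(\varepsilon^D_{it})=1$ and all nonzero entries of the $A_k$, $B_k$, and $H_k$ are at least $\delta$ in absolute value. Among these models, consider those with $\TE_l\geqslant1/100$. Let $\cP_{\rm full}$ contain the ones in which all $C_k$ vanish, and $\cP_{\rm none}$ the ones in which all products $B_jA_k$ vanish.

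\begin{theorem}[Strong links]\label{th:3}
Fix $s\geqslant1$ and $0<\delta\leqslant1/16$.
\begin{enumerate}[label=(\roman*)]
\item There are $c_1,c_2>0$, depending only on $L,q,R,s,\delta$, such that
\[
\cR\{\TE_l;\cP(s,\delta)\}\leqslant c_1(e^{-c_2T}+N^{-c_2}).
\]
\item If $T\leqslant\log N$, then for every test of $\cP_{\rm none}$ against $\cP_{\rm full}$, the two worst-case error probabilities sum to at least $1-O(N^{-1/4})$.
\end{enumerate}
\end{theorem}

At $T=\lfloor\log N\rfloor$, the total effect is known to within a negative power of $N$, while the mediated share may be zero or one. In their application, \citet{wx1} find a stable total effect together with an unstable decomposition. Under unknown interference, such a contrast can be unavoidable even when the model is correctly specified.

The barrier concerns treatments that vary independently across units in every period. Control over the assignment removes it.

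\begin{proposition}[A design without the logarithmic barrier]\label{pr:design}
Let $L=0$ and $T\leqslant N$. Replace the treatment equation by a design with four phases of equal length. All units are treated in the first phase, none in the second and third, and treatments are independent fair coin tosses in the fourth. If the mediator and outcome equations satisfy Assumptions \ref{as:1} and \ref{as:2}, then $\TE_0$, $\NDE_0$, and $\NIE_0$ can be estimated with expected absolute error $\lesssim_sT^{-1/2}$.
\end{proposition}

The period effects remain unrestricted in Proposition \ref{pr:design}. The first two phases therefore do not reveal the average effect of treatment. They show which mediators respond more than others.

\section{Conclusion}\label{sec:con}
Under unknown interference, a total effect and its decomposition need different amounts of data. With bounded degree, the total effect can be estimated from a number of periods that does not depend on the number of units. The natural direct and indirect effects need more than logarithmically many periods, unless the treatment is assigned by a suitable design.

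Several questions remain. Our upper bounds are for linear responses without time-varying covariates, and it would be useful to combine them with machine-learned covariate adjustment. We have not determined how the rate in Theorem \ref{th:2} depends on $s$. Finally, the results concern rates. The blocking scheme uses periods wastefully, and we have not studied the numerical performance of the estimators.

\appendix
\section{Auxiliary Results}
The first lemma describes the contrasts. For a subvector label $u$, put $k_u=1$ if $u$ is a treatment label and $k_u=\sqrt s$ otherwise.

\begin{lemma}\label{le:1}
In $\cP(s)$, the vectors $Z_1,\ldots,Z_{2n}$ are independent. The sub-Gaussian norms of their coordinates and the entries of $\Sigma$ are bounded in terms of $L$ and $R$. For all labels $u,v$ and all $N\times N$ matrices $G$,
\[
\E\big\langle G,Z_r^uZ_r^{v\prime}-\Sigma^{u,v}\big\rangle^2\lesssim k_u^2k_v^2\|G\|_F^2.
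\]
\end{lemma}

The second lemma bounds the error in a weighted sum of links.

\begin{lemma}\label{le:2}
Let $Q_1,\ldots,Q_n$ be independent random vectors in $\mathbb R^d$, and let $\Gamma\in\mathbb R^d$ have at most $m$ nonzero coordinates. Suppose that $\E Q_{ra}^2\leqslant\omega^2$ and $\E\langle x,Q_r-\Gamma\rangle^2\leqslant\Lambda\|x\|^2$ for all $r$, $a$, and $x$.
\begin{enumerate}[label=(\roman*)]
\item We have $\|\E Q_r-\Gamma\|^2\leqslant\Lambda$. For nonempty $J\subset\{1,\ldots,n\}$ and $x\in\mathbb C^d$,
\[
\E\Big|\sum_ax_a\prod_{r\in J}(Q_{ra}-\E Q_{ra})\Big|^2\leqslant\Lambda\omega^{2|J|-2}\|x\|^2.
\]
\item For constants $|g_a|\leqslant1$,
\[
\E\Big|\sum_ag_a\big[\psi\{(Q_{ra})_r\}-\Gamma_a\big]\Big|\lesssim\frac m{b\sqrt n}+\sqrt{m\Lambda}+e^{b^2}\bigg(\frac{\|\Gamma\|^2}{\sqrt n}+\Lambda\sqrt n+\sqrt{\frac{\Lambda d}{n}}\bigg).
\]
\end{enumerate}
\end{lemma}

The third lemma says that three separately shuffled lists reveal little beyond their pairwise distributions.

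\begin{lemma}\label{le:3}
Let $\mu=\mu_1\otimes\mu_2\otimes\mu_3$ be a probability measure. Let $f_0,f_1\geqslant1/2$ be probability densities with respect to $\mu$ that have the same three bivariate marginals. Draw $N$ independent triples from $f_j$. Shuffle the first, second, and third coordinates by three independent uniform permutations, and let $\mathbb Q_j$ be the law of the result. Then
\[
\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\leqslant 2N^{-1/2}\|f_1-f_0\|_{L^2(\mu)}.
\]
\end{lemma}

\section{Proofs}
The lower bounds use the usual comparison of two priors. Suppose that two priors on $\cP$ induce laws of the data within total variation distance $1/2$. Suppose also that $\vartheta\leqslant x$ with probability at least $0.9$ under one, and $\vartheta\geqslant x+\Delta$ with probability at least $0.9$ under the other. Comparing an estimator with $x+\Delta/2$ gives a test whose error probabilities sum to at least $1/2$. Hence $\cR(\vartheta;\cP)\gtrsim\min\{1,\Delta\}$.

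In these constructions, unspecified matrices and fixed effects are zero, unspecified innovations are standard normal, and all innovations are independent. We also reveal the presample treatments, which can only lower the risk.

\subsection{Proof of Proposition \ref{pr:id}}
Let $V=\Var(\varepsilon^D_t)$ and $U=\Var(\varepsilon^M_t)$. Both are diagonal with entries at least $1/R$, so $\phi[V]=V^{-1}$ and $\phi[U]=U^{-1}$. By \eqref{eq:rf},
\begin{gather*}
\Sigma^{D0,D0}=V,\qquad\Sigma^{M0,Dk}=A_kV,\qquad\Sigma^{Y,Dl}=H_lV,\\
\Sigma^{M0,M0}=\sum_kA_kVA_k'+U,\qquad\Sigma^{Y,Mj}=\sum_kH_{j+k}VA_k'+B_jU.
\end{gather*}
This gives the formula for $H_l$, as well as $A_k(\Sigma)=A_k$ and $B_j(\Sigma)=B_j$. Each row and column of $\Pi$ has at most $ps$ nonzero entries, which gives the last claim. Q.E.D.

\subsection{Proof of Theorem \ref{th:1}}
\paragraph{Step 1: Upper bound.}
We may assume $n\geqslant1$. Condition on the first $n$ blocks and apply Lemma \ref{le:2}(ii) to $Q_r=Z_{n+r}^YZ_{n+r}^{Dl\prime}$ and $\Gamma=H_lV$. Here $d=N^2$, $m=sN$, and $\|\Gamma\|_F^2\lesssim N$. Lemma \ref{le:1} gives $\Lambda\lesssim s$. This bounds the distance from $\widehat\TE_l$ to $\tau(H_lV\phi[\overline\Sigma^{D0,D0}])$.

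Let $\zeta$ be the diagonal of $\overline\Sigma^{D0,D0}-V$. Its coordinates have variance $\lesssim1/n$, and $\|\E\zeta\|\lesssim1$ by Lemma \ref{le:1}. Since $\phi$ is Lipschitz and $\|H_l'\one\|\leqslant\sqrt{sN}$,
\[
\E\big|\tau(H_lV\phi[\overline\Sigma^{D0,D0}])-\tau(H_l)\big|\lesssim\sqrt{s/N}\,\E\|\zeta\|\lesssim\sqrt{s/n}+\sqrt{s/N}.
\]
As $e^{b^2}=(es)^{1/4}$, the two bounds give
\begin{equation}\label{eq:te}
\E|\widehat\TE_l-\TE_l|\lesssim\frac s{\sqrt{T\log(es)}}+\frac s{\sqrt N}+\frac{s^{5/4}\sqrt T}{N}+\frac{s^{3/4}}{\sqrt T}.
\end{equation}
If $s\leqslant T$ and $T^2\leqslant N$, the first term dominates up to a constant. If $s>T$, the claimed rate is one and there is nothing to prove.

\paragraph{Step 2: A prior on the network.}
The classes $\cP(s)$ are nested, so for the lower bound we may replace $s$ by the largest $s'\leqslant s$ with $s'^2\leqslant T\log(es')$. If $s'<s$, then $s'/\sqrt{T\log(es')}\geqslant1/2$, and only a constant is lost. We thus assume $s^2\leqslant T\log(es)$. Together with $T^2\leqslant N$, this gives $s^3\lesssim N$. Steps 2--4 use $T^2\leqslant N$ in no other way.

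Let $K=\lceil\log(es)\rceil$ and $\beta=\sqrt K/5$. Bernstein's inequality for polynomials gives $|g'(0)|\leqslant(K/\beta)\max_{[-\beta,\beta]}|g|$ when $\deg g\leqslant K$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\sigma$ on $[-\beta,\beta]$, with total variation norm $\|\sigma\|\leqslant1$, such that $\int g\,d\sigma=(\beta/K)g'(0)$ for these $g$. Its odd part has the same properties, so take $\sigma$ odd. Its moments satisfy
\[
\sigma_1=1/(5\sqrt K),\qquad\sigma_k=0\quad(k\leqslant K,\ k\ne1),\qquad|\sigma_k|\leqslant\beta^k.
\]
For $|\rho|\leqslant1$, let $\pi_\rho$ be $|\sigma|+\rho\sigma$ plus an atom of mass $1-\|\sigma\|$ at zero. It is a probability measure with mean $\rho\sigma_1$.

Make each ordered pair $(i,j)$ an edge independently with probability $\gamma=s/(8N)$. Give each edge an independent weight $h_{ij}\sim\pi_\rho$. Call an edge active if its row and its column each contain at most $s$ edges. Set $G_{ij}=h_{ij}/\sqrt T$ on active edges and $G_{ij}=0$ elsewhere. The squared row norms are at most $sK/(25T)\leqslant2\log^2(es)/(25s)\leqslant1$.

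Take $C_l=G$ and Rademacher treatments. The model lies in $\cP(s)$. Apart from independent noise, the data are $x_j=(D_{j,t-l})_{t=1}^T$ and
\[
y_i=\sum_jG_{ij}x_j+\lambda+\epsilon_i,\qquad\epsilon_i\sim N(0,I_T),
\]
where $\lambda=(\lambda^Y_t)_{t=1}^T$. Give $\lambda$ the prior $N(0,vI_T)$. As $v\to\infty$, replacing $\bar y=N^{-1}\sum_iy_i$ by an independent $N(0,vI_T)$ vector, while keeping the $x_j$ and the $y_i-\bar y$, changes the law by $o(1)$ in total variation. It thus suffices to compare the laws of $\{(x_j)_j,(y_i-\bar y)_i\}$.

\paragraph{Step 3: Comparing the laws.}
Let $F$ be a function of these variables with $|F|\leqslant1$. The prior is a product over pairs, so
\[
\frac d{d\rho}\E_\rho F=\gamma\sum_{i,j}\int\E_\rho\{F\mid(i,j)\text{ is an edge of weight }h\}\,\sigma(dh).
\]
Condition on the other pairs. If row $i$ or column $j$ has at least $s$ other edges, then $(i,j)$ is inactive. The integrand is then constant, and the integral is zero. Otherwise, adding the edge leaves the activity of all other edges unchanged and shifts $y_i$ by $hx_j/\sqrt T$. The likelihood ratio of this shift is $\exp(hz_{ij}-h^2/2)$, where $z_{ij}=\epsilon_i'x_j/\sqrt T$ is standard normal. Hence
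\begin{equation}\label{eq:der}
\frac d{d\rho}\E_\rho F=\frac\gamma{1-\gamma}\,\E_\rho\Big[F\sum_{(i,j)\in\mathcal A}\{\sigma_1z_{ij}+\eta(z_{ij})\}\Big],\qquad\eta=\sum_{k>K}\frac{\sigma_k}{k!}\mathrm{He}_k.
\end{equation}
Here $\mathrm{He}_k$ are the Hermite polynomials, and $\mathcal A$ is the set of non-edges whose row and column each have fewer than $s$ edges.

The function $\eta$ is odd, and
\[
\E\eta(z_{ij})^2\leqslant\sum_{k>K}\beta^{2k}/k!\leqslant\sum_{k>K}(e/25)^k\leqslant e^{-2K}\leqslant s^{-2}.
\]
Odd functions of distinct $z_{ij}$ are uncorrelated, as one sees by changing the sign of one $\epsilon_i$ or one $x_j$. The set $\mathcal A$ is independent of the $z_{ij}$. By Cauchy--Schwarz, the terms in $\eta$ contribute at most $N/s$ to the expectation in \eqref{eq:der}.

The sum of $z_{ij}$ over \emph{all} pairs is $N\bar\epsilon'\sum_jx_j/\sqrt T$. The centered Gaussian vector $\bar\epsilon$ is independent of $G$, the $x_j$, and the $\epsilon_i-\bar\epsilon$, which together determine $F$. The full sum is therefore orthogonal to $F$. The linear terms thus contribute at most $(\E|\mathcal A^c|)^{1/2}$. A row or column has $s$ or more edges with probability at most $(s/8)^s/s!\leqslant(e/8)^s$. Consequently,
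\[
\Big|\frac d{d\rho}\E_\rho F\Big|\leqslant\frac s4\bigg[\frac1s+\Big\{\frac s{8N}+2\Big(\frac e8\Big)^s\Big\}^{1/2}\bigg]\lesssim1.
\]
For a small absolute constant $\rho_0$ and large $v$, the laws of the data under $\rho=\pm\rho_0$ are within total variation distance $1/2$.

\paragraph{Step 4: Separation.}
Let $\nu$ be the number of active edges. By Markov's inequality, a given edge is inactive with probability at most $1/4$. Hence $\E\nu\asymp sN$. Changing one pair changes $\nu$ by at most $2s+1$, so the Efron--Stein inequality gives $\Var(\nu)\leqslant N^2\gamma(2s+1)^2\lesssim s^3N$. Now
\[
\E_\rho\tau(G)=\frac{\rho\sigma_1\E\nu}{N\sqrt T},\qquad\Var_\rho\,\tau(G)\leqslant\frac{\beta^2\E\nu+\sigma_1^2\Var(\nu)}{N^2T}.
\]
At $\rho=\pm\rho_0$, the mean has the sign of $\rho$ and size of order $s/\sqrt{T\log(es)}$. The ratio of the variance to the squared mean is $\lesssim K^2/(sN)+s/N$, which tends to zero uniformly as $N\to\infty$. Chebyshev's inequality and the comparison of two priors finish the proof. Q.E.D.

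\subsection{Proof of Theorem \ref{th:2}}
For the upper bound we may assume $T\geqslant\log N$ and $n\geqslant1$.

\paragraph{Step 1: The preliminary estimator.}
Let $\eta_a=\max_{a'}|\overline\Sigma_{aa'}-\Sigma_{aa'}|$. A kept entry in row $a$ has error at most $\eta_a$. Suppose that $\Sigma_{aa'}\neq0$ and that this entry is not among the $s_1$ largest in row $a$ of $\overline\Sigma$. One of those $s_1$ entries has true value zero. Hence $|\overline\Sigma_{aa'}|\leqslant\eta_a$ and $|\Sigma_{aa'}|\leqslant2\eta_a$. The same holds for columns. The matrix $\widehat\Sigma-\Sigma$ has at most $2s_1$ nonzero entries in each row and column, so
\[
\|\widehat\Sigma-\Sigma\|_F^2\lesssim_s\sum_a\eta_a^2\lesssim N\max_{a,a'}|\overline\Sigma_{aa'}-\E\overline\Sigma_{aa'}|^2+\|\E\overline\Sigma-\Sigma\|_F^2.
\]
By Lemma \ref{le:1}, the last term is $\lesssim_s1$, and each entry of $\overline\Sigma$ is an average of independent sub-exponential variables. Bernstein's tail inequality and a union bound give
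\begin{equation}\label{eq:pilot}
N^{-1}\E\|\widehat\Sigma-\Sigma\|_F^2\lesssim_s(\log N)/T.
\end{equation}

\paragraph{Step 2: Expansion of the functional.}
Write $N\Phi_l(\Xi)=\sum_i\varphi_i(\Xi)$, where
\[
\varphi_i(\Xi)=\sum_{j+k=l}\{\one'B_j(\Xi)\}_i\{A_k(\Xi)\one\}_i.
\]
Fix a graph of bounded degree on the units. Consider matrices $\Xi$ whose entries are bounded by $\omega$ and vanish unless their two units are equal or adjacent. On this convex set, $\varphi_i$ depends only on entries whose units are within distance two of $i$. It is a smooth function of boundedly many entries, with bounded first and second derivatives. Each entry occurs in boundedly many $\varphi_i$.

Apply this to the graph formed by the supports of $\Sigma$ and $\widehat\Sigma$. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\big|\Phi_l(\Sigma)-\Phi_l(\widehat\Sigma)-\langle\nabla\Phi_l(\widehat\Sigma),\Sigma-\widehat\Sigma\rangle\big|\lesssim_sN^{-1}\|\widehat\Sigma-\Sigma\|_F^2.
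\end{equation}
Adding any one edge raises the degree by at most one. Hence \emph{every} entry of $N\nabla\Phi_l(\widehat\Sigma)$ is $\lesssim_s1$ in absolute value.

\paragraph{Step 3: The correction term.}
Condition on the first $n$ blocks. Apply Lemma \ref{le:2}(ii) to $Q_r=Z_{n+r}Z_{n+r}'-\widehat\Sigma$ and $\Gamma=\Sigma-\widehat\Sigma$, with weights proportional to $N\nabla\Phi_l(\widehat\Sigma)$. Here $d=p^2N^2$, $m\lesssim_sN$, $\|\Gamma\|_F^2\lesssim_sN$, and $\Lambda\lesssim_s1$. The correction term in $\widehat\NIE_l$ therefore estimates the inner product in \eqref{eq:taylor} with expected error
\[
\lesssim_sn^{-1/2}+N^{-1/2}+\sqrt n/N\lesssim T^{-1/2}.
\]
With \eqref{eq:pilot} and \eqref{eq:taylor}, this proves the upper bound for $\NIE_l$. For $T\leqslant N$, the bound \eqref{eq:te} is $\lesssim_sT^{-1/2}$, which gives the result for $\NDE_l$.

\paragraph{Step 4: The lower bound $T^{-1/2}$.}
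Take $G$ and $\lambda^Y$ as in the proof of Theorem \ref{th:1} with $s=1$, for which no relation between $N$ and $T$ is needed. Let $A_l=I$, $B_0=G$, and $C_l=-G$, and let $\varepsilon^M$ be Rademacher. Then $H_l=0$, and the model lies in $\cP(1)$. The data are equivalent to $\varepsilon^M_t$ and $Y_t=G\varepsilon_t^M+\lambda_t^Y\one+\varepsilon_t^Y$, together with independent treatments. Since $\NIE_l=-\NDE_l=\tau(G)$, Steps 2--4 of that proof apply.

\paragraph{Step 5: The lower bound $\min\{1,(\log N)/T\}$.}
Let $h=\min\{1/4,\sqrt{(\log N)/(12T)}\}$. Consider five types of Gaussian triple $(d,m,y)$ with unit variances. Each follows a recursive linear model with independent errors. The table gives the nonzero coefficients and two distributions over the types.
\begin{center}
\begin{tabular}{lccccc}
\hline
Type & $d\to m$ & $m\to y$ & $d\to y$ & Prior 1 & Prior 0\\
\hline
chain & $h$ & $h$ & & $1/6$ & $0$\\
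$DM$ & $h$ & & & $0$ & $1/6$\\
$MY$ & & $h$ & & $0$ & $1/6$\\
$DY$ & & & $h^2$ & $0$ & $1/6$\\
unlinked & & & & $5/6$ & $1/2$\\
\hline
\end{tabular}
\end{center}
Draw $N$ types independently, and for each draw $T$ independent triples of that type. Use three independent uniform permutations to assign the $d$-, $m$-, and $y$-sequences to units as $(D_{i,t-l})_t$, $(M_{it})_t$, and $(Y_{it})_t$. Given the types and permutations, this is a model in $\cP(1)$ with coefficient matrices $A_l$, $B_0$, and $C_l$. Its error variances are at least $15/16$.

Under both priors, $\TE_l$ is distributed as $h^2\,\mathrm{Bin}(N,1/6)/N$. Under Prior 1, $C_l=0$, so $\NIE_l=\TE_l$. Under Prior 0, no mediator has both an incoming and an outgoing link. Thus $B_0A_l=0$ and $\NDE_l=\TE_l$.

Let $\mu$ be the standard Gaussian law on $(\mathbb R^T)^3$, and let $f_j$ be the density with respect to $\mu$ of one triple of sequences under Prior $j$. Both densities are at least $1/2$. They have the same bivariate marginals. Indeed, under either prior a given pair of sequences is independent with probability $5/6$. Otherwise it has correlation $h$ in each period, or $h^2$ for the pair $(d,y)$.

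If a type has covariance matrix $I+E$, its density has squared $L^2(\mu)$ norm $\det(I-E^2)^{-T/2}$. Since $\|E\|_F^2\leqslant6h^2<1/2$, this is at most $e^{6h^2T}$. The absolute differences between the type probabilities sum to one, so $\|f_1-f_0\|_{L^2(\mu)}\leqslant e^{3h^2T}\leqslant N^{1/4}$. Lemma \ref{le:3} yields
\begin{equation}\label{eq:tv}
\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\leqslant2N^{-1/4}.
\end{equation}
Each of $\NDE_l$ and $\NIE_l$ is zero under one prior, and exceeds $h^2/7$ with probability tending to one under the other. Its minimax risk is therefore $\gtrsim h^2$. Q.E.D.

\subsection{Proof of Theorem \ref{th:3}}
\paragraph{Step 1: Power sums of the links.}
Constants here may depend on $s$ and $\delta$. Let $Q_r=Z_r^YZ_r^{Dl\prime}$ and $\Gamma=H_l$, with entries indexed by $a$, and put $\mu_r=\E Q_r$. For $2\leqslant k\leqslant n$, define
\[
X_k=\frac1N\sum_a\binom nk^{-1}\sum_{J\subset\{1,\ldots,n\},\,|J|=k}\ \prod_{r\in J}Q_{ra}.
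\]
Expand each product using $Q_r=\mu_r+(Q_r-\mu_r)$. We have $|\mu_{ra}|\leqslant\omega$, $\|\mu_r-\Gamma\|_F\lesssim_s1$, and $\|\Gamma\|_F\leqslant\sqrt N$. There are three kinds of term.

The terms with only centered factors are orthogonal across $J$. By Lemma \ref{le:2}(i), they contribute at most $c^k\binom nk^{-1/2}$ to $X_k$ in $L^2$. In a term with both kinds of factor, the product of the means is a weight vector of norm at most $c^k\sqrt N$. By the same lemma, these terms contribute at most $c^kN^{-1/2}$, after enlarging $c$. In the terms with only means, replace each $\mu_r$ by $\Gamma$ in turn. By Cauchy--Schwarz and $k\geqslant2$, this costs at most $c^kN^{-1/2}$. Hence
\begin{equation}\label{eq:power}
\E\Big|X_k-N^{-1}\sum_a\Gamma_a^k\Big|\leqslant c_3^k\{(k/n)^{k/2}+N^{-1/2}\}.
\end{equation}

\paragraph{Step 2: Proof of (i).}
For an integer $K$ with $1\leqslant K\leqslant n/3$, let
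\[
g(x)=x\sum_{\delta^2K/2\leqslant j\leqslant K}\binom Kjx^{2j}(1-x^2)^{K-j}=\sum_kg_kx^k.
\]
Its monomials have degrees between $\max\{3,\delta^2K\}$ and $3K$, and $\sum_k|g_k|\leqslant3^K$. Chernoff's bound gives $|g(x)-x|\leqslant e^{-\delta^2K/8}$ for $\delta\leqslant|x|\leqslant1$, and $g(0)=0$. By \eqref{eq:power},
\[
\E\Big|\sum_kg_kX_k-\TE_l\Big|\leqslant se^{-\delta^2K/8}+c_4^K\{(3K/n)^{\delta^2K/2}+N^{-1/2}\}.
\]
Take $K=\lfloor c_5\min\{n,\log N\}\rfloor$, with $c_5$ so small that the second term is at most $e^{-K}+N^{-1/4}$. This proves (i) if $K\geqslant1$. If $K=0$, then $\min\{T,\log N\}$ is bounded, and (i) holds for large $c_1$.

\paragraph{Step 3: Proof of (ii).}
For $T\leqslant\log N$, Step 5 of the preceding proof has $h=1/4$. Both priors are then supported on $\cP(1,1/16)$, and $\TE_l$ has mean $1/96$. By Chebyshev's inequality, Prior 1 gives mass $1-O(1/N)$ to $\cP_{\rm full}$, and Prior 0 gives mass $1-O(1/N)$ to $\cP_{\rm none}$. The claim follows from \eqref{eq:tv}. Q.E.D.

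\subsection{Proof of Proposition \ref{pr:design}}
The estimands are bounded in terms of $s$, so we may assume that $T$ is large. Discard $q$ periods from each phase to make the phases independent. Put $a=A_0\one$, so that $\NIE_0=\one'B_0a/N$ and $a=Pa+\tau(A_0)\one$.

In the fourth phase, \eqref{eq:te} gives an estimator of $\TE_0$ with error $\lesssim_sT^{-1/2}$. The pair $(D,M)$ is itself a treatment--outcome system with $H_0=A_0$; formally, add a mediator of independent noise. So $\tau(A_0)$ is estimated at the same rate. The difference between the time averages of $PM_t$ in the first two phases estimates $Pa$ with mean squared norm of the error $\lesssim N/T$. Combine these estimates and clip the coordinates to $[-s,s]$. The result $\widehat a$ satisfies $\E\|\widehat a-a\|\lesssim_s\sqrt{N/T}$.

In the third phase, $(M,Y)$ is a treatment--outcome system with $H_0=B_0$. Apply the total effect estimator to it, multiplying the terms in column $j$ by $\widehat a_j$. These weights are bounded and independent of that phase. Step 1 of the proof of Theorem \ref{th:1} then shows that the result estimates $\one'B_0\widehat a/N$ with error $\lesssim_sT^{-1/2}$. Finally, $|\one'B_0(\widehat a-a)|/N\leqslant\sqrt{s/N}\,\|\widehat a-a\|$. Subtraction gives $\NDE_0$. Q.E.D.

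\subsection{Proof of Lemma \ref{le:1}}
The vector $W_t$ depends only on innovations dated $t-2L,\ldots,t$. For different anchor dates these windows are more than $q$ periods apart, which gives independence.

Fix a block and put $e=\sum_tw_te_t$. Take the $w$-weighted sum of each equation in \eqref{eq:model} and multiply by $P$. This removes the unit and period effects. Each subvector of $Z_r$ has cross-sectional mean zero and is unchanged by $P$. Thus
\begin{gather*}
Z_r^{Dl}=Pe^{Dl},\qquad Z_r^{Mj}=P\Big(\sum_kA_kZ_r^{D(j+k)}+e^{Mj}\Big),\\
Z_r^Y=P\Big(\sum_lC_lZ_r^{Dl}+\sum_jB_jZ_r^{Mj}+e^Y\Big).
\end{gather*}
Hence $Z_r=\widetilde\Pi e$ for a nonrandom matrix $\widetilde\Pi$. Each block $G$ of $\Pi$ becomes $PGP$ in $\widetilde\Pi$, except that $H_l$ becomes
\[
PH_lP-\sum_{j+k=l}(PB_j\one)(\one'A_kP)/N.
\]
We have $\|PGP-G\|_F\leqslant2\|G\|$, $\|B_j\one\|\leqslant\sqrt N$, and $\|A_k'\one\|\leqslant\sqrt{sN}$. For the block rows $\Pi^u$ and $\widetilde\Pi^u$, it follows that
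\begin{equation}\label{eq:pi}
\|\Pi^u\|+\|\widetilde\Pi^u\|+\|\widetilde\Pi^u-\Pi^u\|_F\lesssim k_u.
\end{equation}
An average of rows of norm at most one has norm at most one, and the coordinates of $PB_j\one$ lie in $[-2,2]$. So the rows of $\Pi$ and $\widetilde\Pi$ have norms bounded in terms of $L$. This bounds the entries of $\Sigma$. By independence across units, it also bounds the sub-Gaussian norm of each $(\widetilde\Pi e_t)_a$. Since $Z_{ra}^2\leqslant\sum_t(\widetilde\Pi e_t)_a^2$, the same holds for $Z_{ra}$.

For the last claim, let $F=\widetilde\Pi^{u\prime}G\widetilde\Pi^v$, so that $\langle G,Z_r^uZ_r^{v\prime}\rangle=e'Fe$. Since $\|w\|=1$, Cauchy--Schwarz gives
\[
\{e'Fe-\operatorname{tr}(FS)\}^2\leqslant\sum_{t,t'}\{e_t'Fe_{t'}-1_{t=t'}\operatorname{tr}(FS)\}^2,
\]
however $w$ depends on the data. Each centered form on the right is a sum of uncorrelated terms indexed by unordered pairs of units. The innovations have bounded fourth moments, so its second moment is $\lesssim\|F\|_F^2\lesssim k_u^2k_v^2\|G\|_F^2$. Finally, $\operatorname{tr}(FS)=\langle G,\widetilde\Pi^uS\widetilde\Pi^{v\prime}\rangle$, and $\|\widetilde\Pi^uS\widetilde\Pi^{v\prime}-\Sigma^{u,v}\|_F\lesssim k_uk_v$ by \eqref{eq:pi}. Q.E.D.

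\subsection{Proof of Lemma \ref{le:2}}
Write $\mu_r=\E Q_r$ and $\Omega_r=\Var(Q_r)$. The hypothesis gives $\|\mu_r-\Gamma\|^2\leqslant\Lambda$ and $\|\Omega_r\|\leqslant\Lambda$. The products in (i) have as covariance matrix the entrywise product of the $\Omega_r$, $r\in J$. For positive semidefinite $\Omega$ and $\widetilde\Omega$, the Schur product theorem shows that $(\|\Omega\|I-\Omega)\circ\widetilde\Omega$ is positive semidefinite. Thus $\|\Omega\circ\widetilde\Omega\|\leqslant\|\Omega\|\max_a\widetilde\Omega_{aa}$, which proves (i).

For (ii), independence gives $\E\psi\{(Q_{ra})_r\}=\psi\{(\mu_{ra})_r\}$. Put $v_a=\sum_r\mu_{ra}^2/(n\omega^2)\in[0,1]$. For every $J$ and $0\leqslant u\leqslant1$,
\begin{equation}\label{eq:prod}
\Big|\prod_{r\in J}(1+\ii u\kappa\mu_{ra})\Big|\leqslant e^{b^2v_a/2}\leqslant\min\{e^{b^2/2},\,1+v_ae^{b^2/2}\}.
\end{equation}
Also $\sum_av_a\lesssim\|\Gamma\|^2+\Lambda$. The coordinates with $\Gamma_a\ne0$ therefore contribute a bias
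\[
\lesssim\sqrt{m\Lambda}+\frac{m+e^{b^2/2}(\|\Gamma\|^2+\Lambda)}{b\sqrt n}.
\]
When $\Gamma_a=0$, expand $u\mapsto\prod_r(1+\ii u\kappa\mu_{ra})$ about zero. The linear term cancels the average in \eqref{eq:psi}. By \eqref{eq:prod}, the second derivative has modulus at most $e^{b^2/2}\kappa^2n\sum_r\mu_{ra}^2$. Hence $|\psi\{(\mu_{ra})_r\}|\leqslant e^{b^2/2}\kappa\sum_r\mu_{ra}^2$. The total bias from these coordinates is at most $e^{b^2/2}\kappa n\Lambda\lesssim e^{b^2}\Lambda\sqrt n$.

The averages in \eqref{eq:psi} contribute variance at most $\Lambda d/n$. For the products, write
\[
\prod_r(1+\ii\kappa Q_{ra})=\sum_J(\ii\kappa)^{|J|}\prod_{r\notin J}(1+\ii\kappa\mu_{ra})\prod_{r\in J}(Q_{ra}-\mu_{ra}).
\]
Terms with different $J$ are orthogonal. By (i) and \eqref{eq:prod}, the weighted sum of the products has variance at most
\[
de^{b^2}\Lambda\omega^{-2}\sum_{J\ne\emptyset}(\kappa\omega)^{2|J|}\leqslant d\Lambda\omega^{-2}e^{2b^2}.
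\]
Divide by $(\kappa n)^2=b^2n/\omega^2$, use $b\geqslant1/2$, and add the bias bounds. Q.E.D.

\subsection{Proof of Lemma \ref{le:3}}
Averaging over the shuffles, it suffices to consider a function $F$ of the $N$ triples with $|F|\leqslant1$ that is symmetric in each of the three lists separately. Let $\E_\rho$ refer to independent triples with density $f_\rho=(1-\rho)f_0+\rho f_1$. Since $f_\rho\geqslant1/2$, we can generate each triple by tossing a fair coin. On heads the triple is \emph{free} and is drawn from $\mu$. On tails it is drawn from the density $2f_\rho-1$.

Let $F_k(d,m,y)$ be the conditional mean of $F$ when the first triple equals $(d,m,y)$ and exactly $k$ of the others are free. Then
\[
\frac d{d\rho}\E_\rho F=N\sum_k\Pr\{\mathrm{Bin}(N-1,1/2)=k\}\int(f_1-f_0)F_k\,d\mu.
\]
Let $F_k^\circ$ be the third-order term in the Hoeffding decomposition of $F_k$ under $\mu$. The bivariate marginals agree, so $f_1-f_0$ is orthogonal to every function of two coordinates. We may therefore replace $F_k$ by $F_k^\circ$ in the integral.

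Now condition on a set of exactly $k+1$ free triples among all $N$. Their $3(k+1)$ coordinates are independent of each other and of the remaining triples. Choose a free first coordinate, a free second coordinate, and a free third coordinate, not necessarily from the same triple. By the separate symmetries, the conditional mean of $F$ given these three is $F_k$. Each of the $(k+1)^3$ choices thus gives a term $F_k^\circ$ in the Hoeffding decomposition of $F$. These terms are orthogonal, so
\[
(k+1)^3\|F_k^\circ\|_{L^2(\mu)}^2\leqslant1.
\]
Let $\nu\sim\mathrm{Bin}(N,1/2)$. Then $N\Pr\{\mathrm{Bin}(N-1,1/2)=k\}=2(k+1)\Pr(\nu=k+1)$ and $\E(\nu+1)^{-1}\leqslant2/N$. By Cauchy--Schwarz,
\[
\Big|\frac d{d\rho}\E_\rho F\Big|\leqslant2\|f_1-f_0\|_{L^2(\mu)}\E(\nu^{-1/2}1_{\nu\geqslant1})\leqslant4N^{-1/2}\|f_1-f_0\|_{L^2(\mu)}.
\]
Integrate over $\rho\in[0,1]$ and take half the supremum over $F$. Q.E.D.

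\end{document}
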